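# Oracle Inequalities from the Value Function for Nonsmooth Tikhonov Regularization with Gaussian Noise of Unknown Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter choice for Tikhonov functionals with least squares data fitting, when $n$ data carry Gaussian white noise of unknown level $\sigma$ and minimizers exist. We show that the error can be read off from two values of the value function, one for the given data and one for data with added synthetic noise. This gives two parameter choice rules, each with an accuracy parameter $\varepsilon$.

For a linear operator on a Hilbert space and any convex penalty, one rule has, with high probability, a solution error at most $1+7\varepsilon$ times that of the best parameter, plus a remainder. Up to an $\varepsilon$-dependent factor and a logarithm, the remainder is the error bound of the truncated singular value decomposition for a data error of norm $\sigma$. A remainder of this form is shown to be unavoidable.

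The other rule uses only the value function. It satisfies a corresponding inequality in the data space, with a logarithmic remainder, for arbitrary nonlinear operators and nonconvex penalties. Its benchmark is the best error for noise amplified by $1+3\varepsilon$, which must not exceed $\sigma\sqrt n/4$. It needs a crude lower bound for $\sigma$, which enters through an iterated logarithm.

**keywords:** regularization parameter, nonsmooth functional, nonconvex functional, value function, oracle inequality

## 1 Introduction

Let $K$ map a set $X$ into $\mathbb R^n$. We wish to recover $x^\dagger\in X$ from
$$y^\delta=y^\dagger+\sigma\xi,\qquad y^\dagger=K(x^\dagger),$$
where $\xi$ is a standard normal vector and $\sigma>0$ is unknown. Tikhonov regularization takes a minimizer $x_\eta^\delta$ of
$$\mathcal J_\eta(x)=\tfrac12|K(x)-y^\delta|^2+\eta\psi(x).$$
The penalty $\psi:X\to[0,\infty]$ may be total variation, an $\ell^1$ or elastic net penalty, or a nonconvex quantity such as a rank or a number of jumps. It may also encode constraints.

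Ito, Jin and Takeuchi [12] proposed choosing $\eta$ from the value function $F(\eta)=\inf\mathcal J_\eta$ alone. This function is concave and continuous however irregular the minimizers are. In their experiments they judge the rule by comparing its error with the least error $\inf_\eta\|x_\eta^\delta-x^\dagger\|$, and they find the two close in most cases. Their estimates are a posteriori and do not give such a comparison. It is natural to ask whether some rule, without the noise level, provably comes close to the best parameter for every penalty.

For worst-case noise this is excluded by Bakushinskiĭ's theorem [2]. For white noise and *linear* methods there is an extensive theory, both in the data space [1, 5, 17, 21] and in the solution space [4, 8, 13, 20]. Less is known for nonsmooth penalties. The analyses of heuristic rules in [14, 15, 16] give convergence and rates under restrictions on the noise, but no comparison with the best parameter. Bellec and Zhang [6] obtain such a comparison in the data space for finitely many Lipschitz estimators. They assume $\sigma$ known, and their remainder grows like a power of the number of candidates. Baraud, Giraud and Huet [3] allow arbitrary estimators and unknown $\sigma$, again in the data space. Their bound has a leading constant larger than one, and it contains the distance of each estimator to a family of linear subspaces, together with their dimensions.

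In this paper we prove two oracle inequalities with leading constant arbitrarily close to one. Both compare with all $\eta>0$, and both hold with probability at least $1-n^{-2}$.

One concerns the solution error. Let $K$ be linear on a Hilbert space, with singular values $s_k$, and let $P_k$ project onto the first $k$ right singular vectors. For every convex $\psi$, every $x^\dagger$ and every $\sigma$, our rule satisfies
$$\|x^\delta_{\hat\eta}-x^\dagger\|\le(1+7\varepsilon)\inf_{\eta>0}\|x_\eta^\delta-x^\dagger\|+\frac{C}{\varepsilon^2}\min_k\Big\{\|(I-P_k)x^\dagger\|+\frac{\sigma\sqrt{\log(ns_1/s_k)}}{s_k}\Big\}.\tag{1}$$
Here $n$ exceeds an absolute constant, $1/n\le\varepsilon\le1/20$, and the minimum is over $1\le k\le n/2$ with $s_k\ge e^{-n}s_1$ (Theorem 3.2). Apart from the logarithm, the braces contain the classical error bound for a data error of norm $\sigma$, whereas the actual data error has norm about $\sigma\sqrt n$. A remainder of this form is necessary even when $\sigma$ is known (Theorem 4.1). For mildly ill-posed problems whose solution coefficients have power decay and random signs, it is negligible, and the ratio of the error to the least error tends to one for every convex penalty (Theorem 4.2). For nonconvex $\psi$, (1) holds with an additional term that measures the failure of quadratic growth.

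The other inequality concerns the error $|K(x)-y^\dagger|$ and needs no structure of $K$ or $\psi$ beyond the existence of minimizers (Theorem 3.1). Its benchmark is the least error when the same noise vector is multiplied by $1+3\varepsilon$, and this error is assumed to be at most $\sigma\sqrt n/4$. The rule uses a lower bound $\sigma_0\le\sigma$. The remainder is of order $\sigma\sqrt L/\varepsilon$, where $L=\log n+\log\log(3\sigma/\sigma_0)$ must be small compared with $\varepsilon^2n$. The leading constant is close to one when the benchmark is small compared with $\sigma\sqrt n$. We know of no earlier result of either kind.

Both rest on one observation. The squared error is a derivative of the value function in the direction that amplifies the noise and the parameter together. The noise cannot be amplified without knowing $y^\dagger$, but adding synthetic noise has the same effect in distribution. We show that the value function hardly notices the difference, uniformly in $\eta$.

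Several ingredients come from earlier work. Synthetic noise is used for risk estimation in [7, 23, 24, 27] and for extrapolation in [10]. In particular, [23] estimates without bias the risk at an amplified noise level when $\sigma$ is known. Concentration of optimal values was used to study convex least squares estimators in [9, 26]. Risk estimates in the solution space appear in [8, 11]. One of our rules is a finite difference relative of Rice's criterion [25], and the last step of the other is Lepskiĭ's method [19].

Section 2 establishes the properties of the value function that we need. Section 3 gives the criterion and the two error estimates. Section 4 examines the remainder in (1).

**Notation** The Euclidean norm is $|\cdot|$, and $|v|_Q^2=\langle v,Qv\rangle$. For a positive definite matrix $W$ we set
$$F_W(\eta;y)=\inf_x\big\{\tfrac12|K(x)-y|_W^2+\eta\psi(x)\big\},\qquad F=F_I .$$
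The set of minimizers for $F(\eta;y)$ is $\mathcal M_\eta(y)$, and $x_\eta^\delta$ is an arbitrary fixed element of $\mathcal M_\eta(y^\delta)$. The letter $C$ denotes absolute constants. Throughout, $1/n\le\varepsilon\le1/20$, so $n\ge20$.

## 2 Properties of the value function

We make the following standing assumption.

**Assumption 2.1.** *The penalty $\psi$ is not identically $+\infty$, and $\mathcal M_\eta(y)\ne\emptyset$ for all $\eta>0$ and $y\in\mathbb R^n$.*

The rules below are invariant under a change of the unit of the data. We therefore take $\sigma=1$ in this section and in the lemmas and proofs of Section 3. Until Section 3.2, $y^\dagger$ may be any vector of $\mathbb R^n$.

Fix a symmetric matrix $Q$ with $qI\le Q\le I$, where $q>0$. Write $h(x)=K(x)-y^\dagger$. For $\eta>0$, $\lambda<1$ and $z\in\mathbb R^n$ define
$$\mathcal I(x;\eta,\lambda,z)=\tfrac12|h(x)|^2-\tfrac\lambda2|h(x)|_Q^2-\langle h(x),z\rangle+\eta\psi(x),\qquad V(\eta,\lambda,z)=\inf_x\mathcal I(x;\eta,\lambda,z).$$
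The function $V$ is finite and concave, hence continuous. Expanding the square gives
$$F_W(\eta;y^\dagger+v)=\tfrac12|v|_W^2+V(\eta,\lambda,Wv),\qquad W=I-\lambda Q.\tag{2}$$

The first lemma shows that differences of $V$ in $\lambda$ measure the error. Part (b) is the monotonicity argument of [12, Lemma 2.2], applied to $\lambda$ instead of $\eta$.

**Lemma 2.1.** *(a) If $z-z'=Q^{1/2}w$, $\nu>0$ and $\lambda+\nu<1$, then*
$$V(\eta,\lambda+\nu,z)\le V(\eta,\lambda,z')+\frac{|w|^2}{2\nu}.$$

*(b) If $x$ and $x'$ attain $V(\eta,\lambda,z)$ and $V(\eta,\lambda',z)$, and $\lambda<\lambda'$, then $|h(x)|_Q\le|h(x')|_Q$.*

*(c) Let $0<\lambda<1$, $H=|h(x_\eta^\delta)|_Q$ and $g(x)=\mathcal J_\eta(x)-F(\eta;y^\delta)$. Then*
$$\tfrac2\lambda\big[V(\eta,0,\xi)-V(\eta,\lambda,\xi)\big]\ge H^2 .$$
*Suppose also that, for some $d\ge0$ and $\kappa>\lambda$,*
$$|K(x)-K(x_\eta^\delta)|_Q\le d+\sqrt{2g(x)/\kappa}\quad\text{for all }x.\tag{3}$$
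*Then the same difference quotient is at most $(H+d)^2/(1-\lambda/\kappa)$.*

*Proof.* In (a), the two functionals differ by $-\frac\nu2|Q^{1/2}h|^2-\langle Q^{1/2}h,w\rangle\le|w|^2/(2\nu)$. For (b), add the inequalities that express the minimality of $x$ and $x'$. For (c), note that
$$\tfrac2\lambda\big[V(\eta,0,\xi)-V(\eta,\lambda,\xi)\big]=\sup_x\big\{|h(x)|_Q^2-2g(x)/\lambda\big\}.$$
The choice $x=x_\eta^\delta$ gives the lower bound. Under (3), the supremum is at most
$$\sup_{r\ge0}\{(H+d+r)^2-\kappa r^2/\lambda\}=\frac{(H+d)^2}{1-\lambda/\kappa}.\qquad\square$$

We use three standard facts about a standard normal vector $\gamma$ in $\mathbb R^n$. For Borel sets $A$ and $B$, Maurey's inequality [22] gives
$$\mathbb P(\gamma\in A)\,\mathbb P(\gamma\in B)\le\exp\big(-\operatorname{dist}(A,B)^2/4\big).\tag{4}$$
By [18, Lemma 1],
$$\mathbb P\big(\big||\gamma|^2-n\big|>4\sqrt{nt}\big)\le2e^{-t},\qquad0<t\le n.\tag{5}$$
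Finally, Anderson's inequality states that $\mathbb P(|v+\gamma|\le r)\le\mathbb P(|\gamma|\le r)$ for every $v$.

The next theorem is the main tool. It allows one noise vector to be exchanged for a correlated one, for all $\eta$ at once. The cost is logarithmic in $n$, whereas Lemma 2.1(a) alone would give a cost linear in $n$.

**Theorem 2.1.** *Let $\xi,\xi'$ be jointly Gaussian standard normal vectors with $\mathbb E\,\xi\xi'^{\,T}=I-\theta Q$, where $0\le\theta\le2\varepsilon$. Let $-1\le\lambda\le\frac12$ and $t\ge\log(n/q)$. With probability at least $1-e^{-t}$,*
$$V(\eta,\lambda+\varepsilon^2,\xi)\le V(\eta,\lambda,\xi')+150\,t/\varepsilon\qquad\text{for all }\eta>0 .$$

*Proof.* For $j\ge0$ put
$$R_j=2^{j+4}e^{2t},\qquad T_j=5t+10+3j,\qquad X_j=\{x:\psi(x)<\infty,\ |h(x)|\le R_j\}.$$
We ignore those $j$ for which $X_j$ is empty. Define $V_j$ like $V$, but with the infimum over $X_j$ and with $\psi-\inf_{X_j}\psi$ in place of $\psi$. Then $V_j$ is nondecreasing in $\eta$ and satisfies Lemma 2.1(a). When its second argument lies in $[-1,1)$, we have $|V_j|\le R_j^2+R_j|z|$. Set
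$$U(\eta)=V_j(\eta,\lambda+\varepsilon^2,\xi),\qquad U'(\eta)=V_j(\eta,\lambda+\varepsilon^2/2,\xi').$$

We may represent the pair as
$$\xi=(I-\theta Q)^{1/2}\gamma_0+(\theta Q)^{1/2}\gamma,\qquad\xi'=(I-\theta Q)^{1/2}\gamma_0+(\theta Q)^{1/2}\gamma',$$
with independent standard normal $\gamma_0,\gamma,\gamma'$. Condition on $\gamma_0$. Then $U$ depends only on $\gamma$, and $U'$ only on $\gamma'$. By Lemma 2.1(a),
$$U(\eta)\le U'(\eta)+2|\gamma-\gamma'|^2/\varepsilon .$$
For an integer $i$, the open sets
$$A_\eta=\{\gamma:U(\eta)>i+16T_j/\varepsilon\},\qquad B_\eta=\{\gamma':U'(\eta)<i\}$$
therefore have squared distance at least $8T_j$. By (4), for each $\eta$ one of them has probability at most $e^{-T_j}$.

The sets $A_\eta$ increase with $\eta$, and the sets $B_\eta$ decrease. Hence the union of all $A_\eta$ of probability at most $e^{-T_j}$ again has probability at most $e^{-T_j}$, and likewise for the $B_\eta$. It follows that
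$$\mathbb P\big(\exists\eta:\ U(\eta)>i+16T_j/\varepsilon\ \text{ and }\ U'(\eta)<i\big)\le2e^{-T_j}.\tag{6}$$
This holds conditionally on $\gamma_0$, and so also unconditionally.

If $|\xi'|\le R_0$, then $|U'|\le2R_j^2$. The integer $i$ with $i-1\le U'(\eta)<i$ then lies in a fixed set of at most $7R_j^2$ values. We exclude the event $|\xi'|>R_0$ and the events (6) for these $i$ and all $j$. Their total probability is at most
$$\frac n{R_0^2}+\sum_{j\ge0}14R_j^2e^{-T_j}\le\frac{e^{-t}}{256}+3584\,e^{-10-t}\sum_{j\ge0}(4e^{-3})^j\le e^{-t}.$$
On the remaining event, $U(\eta)\le U'(\eta)+1+16T_j/\varepsilon$ for all $j$ and $\eta$.

Now take any $x$ with $\psi(x)<\infty$, and let $j$ be the least index with $x\in X_j$. Adding $\eta\inf_{X_j}\psi$ to both sides of the last inequality, we obtain
$$V(\eta,\lambda+\varepsilon^2,\xi)\le\mathcal I(x;\eta,\lambda,\xi')+1+\frac{16T_0}\varepsilon+\Big[\frac{48j}\varepsilon-\frac{\varepsilon^2}4|h(x)|_Q^2\Big].$$
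The bracket is nonpositive. This is clear for $j=0$. For $j\ge1$ we have $|h(x)|_Q^2\ge q\,4^{j-1}R_0^2$, and $\varepsilon^3qR_0^2\ge256$ because $e^t\ge n/q$ and $\varepsilon\ge1/n$. Finally, $1+16T_0/\varepsilon\le150t/\varepsilon$ since $t\ge\log20$. Taking the infimum over $x$ completes the proof. $\square$

## 3 A criterion based on two values

Draw one standard normal vector $\zeta$, independent of the data. For a trial noise level $\tau\ge0$ and $W=I-\varepsilon Q$, define
$$\Phi_Q(\eta,\tau)=\frac2\varepsilon\Big[F(\eta;y^\delta)-F_W\big(\eta;\,y^\delta+\tau(W^{-2}-I)^{1/2}\zeta\big)\Big].$$
By (2) and Lemma 2.1(a), this function is bounded below in $\eta$. We shall see that for $\tau$ near $\sigma$ it tracks $|K(x_\eta^\delta)-y^\dagger|_Q^2$, up to a term independent of $\eta$. The matrix $Q$ determines the norm in which the error is measured.

### 3.1 Error estimate in the data space

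In this part $K$ and $\psi$ are arbitrary and $Q=I$. With $c=1/(1-\varepsilon)$, the criterion involves only the ordinary value function:
$$\Phi_I(\eta,\tau)=\frac2\varepsilon\Big[F(\eta;y^\delta)-c^{-1}F\big(c\eta;\,y^\delta+\tau\sqrt{c^2-1}\,\zeta\big)\Big].$$
Put $M(\tau)=\inf_{\eta>0}\Phi_I(\eta,\tau)+cn\tau^2$. Let $\sigma_0>0$ be any lower bound for $\sigma$.

`Rule A`

(i) Let $\hat\sigma$ be the least $\tau\in\{\sigma_0(1+1/n)^j:j\ge0\}$ with $M(\tau)\le0$.

(ii) Choose $\hat\eta$ with $\Phi_I(\hat\eta,\hat\sigma)\le\inf_\eta\Phi_I(\eta,\hat\sigma)+\hat\sigma^2$.

The benchmark is the least error for slightly amplified noise,
$$\rho=\inf\big\{|K(x)-y^\dagger|:\ \eta>0,\ x\in\mathcal M_\eta\big(y^\dagger+(1+3\varepsilon)\sigma\xi\big)\big\}.$$

**Theorem 3.1.** *There are absolute constants $c_0,C>0$ with the following property. Let $\sigma\ge\sigma_0$, and suppose that*
$$L:=\log n+\log\log(3\sigma/\sigma_0)\le c_0\varepsilon^2n .$$
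*On an event of probability at least $1-n^{-2}$, if $\rho\le\sigma\sqrt n/4$, then Rule A is well defined and every $x\in\mathcal M_{\hat\eta}(y^\delta)$ satisfies*
$$|K(x)-y^\dagger|\le\Big(1+3\varepsilon+\frac{C\rho}{\sigma\sqrt n}\Big)\rho+\frac{C\sigma\sqrt L}\varepsilon .$$
*Moreover,*
$$\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le C\Big(\frac{\rho^2}{n\sigma^2}+\frac1\varepsilon\sqrt{\frac Ln}\Big).$$

We first analyze the criterion at a fixed trial level.

**Lemma 3.1.** *Fix $\tau>0$ with $\alpha:=1-\tau^2\in[-1,\frac12]$, and let $\log n\le t\le n$. One can write $\Phi_I(\eta,\tau)+cn\tau^2=Z+G(\eta)$, with $Z$ independent of $\eta$, so that with probability at least $1-6e^{-t}$,*
$$|\xi|^2\le n+4\sqrt{nt},\qquad|Z-n\alpha|\le C\sqrt{nt}/\varepsilon,\tag{7}$$
$$G(\eta)\ge(1-2\varepsilon)|h(x)|^2-2|\alpha||\xi||h(x)|-Ct/\varepsilon^2\quad\text{for all }\eta>0,\ x\in\mathcal M_\eta(y^\delta),\tag{8}$$
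$$\inf_\eta G(\eta)\le(1+2\varepsilon)\rho^2+2|\alpha||\xi|\rho+Ct/\varepsilon^2 .\tag{9}$$

*Proof.* Put
$$a=\sqrt{1+(c^2-1)\tau^2},\qquad\xi'=\frac{\xi+\tau\sqrt{c^2-1}\,\zeta}a,\qquad\theta=1-\frac1a,\qquad\beta=\frac ac .$$
Then $\xi'$ is standard normal and $\mathbb E\,\xi\xi'^{\,T}=(1-\theta)I$. Since $\beta^2=1-(1-c^{-2})\alpha$ and $\beta\ge1/c$, we have
$$|1-\beta|\le\varepsilon|\alpha|,\qquad\beta(1-\theta)=1-\varepsilon,\qquad0\le\theta\le2\varepsilon .$$
Expanding the squares gives the decomposition, with
$$Z=\frac1\varepsilon\Big(|\xi|^2-\frac{a^2}c|\xi'|^2\Big)+cn\tau^2,\qquad G(\eta)=\frac2\varepsilon\big[V(\eta,0,\xi)-\beta V(\eta/\beta,\theta,\xi')\big].$$
The identity $1-a^2/c=\varepsilon((c+1)\alpha-c)$ shows that $\mathbb EZ=n\alpha$. As $a^2/c\le2$, (7) follows from (5) for $\xi$ and $\xi'$.

Two applications of Theorem 2.1 give, for all $\eta'>0$,
$$V(\eta',\theta+\varepsilon^2,\xi)-\frac{150t}\varepsilon\le V(\eta',\theta,\xi')\le V(\eta',\theta-\varepsilon^2,\xi)+\frac{150t}\varepsilon.\tag{10}$$
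Also, for every $x$ with $\psi(x)<\infty$,
$$\frac2\varepsilon\big[\mathcal I(x;\eta,0,\xi)-\beta\,\mathcal I(x;\eta/\beta,\theta\pm\varepsilon^2,\xi)\big]=(1\pm\beta\varepsilon)|h(x)|^2-\frac{2(1-\beta)}\varepsilon\langle h(x),\xi\rangle.\tag{11}$$
An element $x\in\mathcal M_\eta(y^\delta)$ attains $V(\eta,0,\xi)$. The right half of (10), together with (11) for the minus sign, therefore gives (8).

For (9), observe that the minimizers for $V(\eta',\lambda,\xi)$ form the nonempty set
$$\mathcal M_{\eta'/(1-\lambda)}\big(y^\dagger+\xi/(1-\lambda)\big).$$
Thus any $x^*$ occurring in the definition of $\rho$ attains $V(\eta',\lambda^*,\xi)$ for some $\eta'$, where
$$\lambda^*=\frac{3\varepsilon}{1+3\varepsilon}>\theta+\varepsilon^2 .$$
Let $x$ attain $V(\eta',\theta+\varepsilon^2,\xi)$. By Lemma 2.1(b), $|h(x)|\le|h(x^*)|$. Take $\eta=\beta\eta'$, and use the left half of (10) together with (11) for the plus sign. This bounds $G(\eta)$ by the right side of (9), with $|h(x^*)|$ in place of $\rho$. Now take the infimum over $x^*$. $\square$

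*Proof of Theorem 3.1.* Let $t=4L$ and $\omega=\varepsilon^{-1}\sqrt{L/n}\le\sqrt{c_0}$. The sum of the error terms $C\sqrt{nt}/\varepsilon$ and $Ct/\varepsilon^2$ in Lemma 3.1 is at most $C_1n\omega$, with $C_1$ absolute. Choose $c_0$ so small that $t\le n$, that $C_1\omega\le1/10$, and that (7) implies $|\xi|\le1.1\sqrt n$.

Consider a fixed $\tau$, on the event of Lemma 3.1. If $0\le\alpha\le\frac12$, minimizing the right side of (8) over $|h|$ gives
$$M(\tau)\ge n\alpha-\frac{\alpha^2|\xi|^2}{1-2\varepsilon}-C_1n\omega\ge n(0.3\,\alpha-C_1\omega).\tag{12}$$
If $-1\le\alpha\le0$ and $\rho\le\sqrt n/4$, then (9) gives
$$M(\tau)\le-0.45\,n|\alpha|+1.1\rho^2+C_1n\omega.\tag{13}$$

For $\tau^2<\frac12$ we argue differently. Write
$$\xi=\sqrt{1-2\tau^2}\,\xi_1+\sqrt2\,\tau\,\xi_2,$$
with independent standard normal $\xi_1,\xi_2$, and condition on $\xi_1$. The data then follow our model with exact data $y^\dagger+\sqrt{1-2\tau^2}\,\xi_1$ and noise level $\sqrt2\,\tau$. The quantity $M(\tau)$ is unchanged, since it depends only on $y^\delta$ and $\zeta$. After rescaling we are in the case $\alpha=\frac12$. Hence (12) gives $M(\tau)>0$ with probability at least $1-6e^{-t}$.

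There are at most $2e^L$ grid points with $\tau^2\le2$. The preceding conclusions therefore hold at all of them with probability at least $1-12e^{-3L}\ge1-n^{-2}$. We work on this event and assume $\rho\le\sqrt n/4$.

No grid point with $1-\tau^2\ge4C_1\omega$ is accepted in step (i). By (13), every grid point with $\alpha_1\le\tau^2-1\le1$ has $M(\tau)\le0$, where
$$\alpha_1=3(\rho^2/n+C_1\omega)<\tfrac12 .$$
Since $\sigma_0\le1$, some grid point has $\tau^2-1\in[\alpha_1,\alpha_1+4/n]$. Thus $\hat\sigma$ exists, and $\hat\alpha=1-\hat\sigma^2$ lies in $[-1,\frac12]$ and satisfies $|\hat\alpha|\le C(\rho^2/n+\omega)$. This is the second assertion.

Put $r=|h(x)|$ and $p=|\hat\alpha||\xi|\le C(\rho^2/\sqrt n+\sqrt L/\varepsilon)$. Step (ii), (8) and (9) give
$$(1-2\varepsilon)r^2\le(1+2\varepsilon)\rho^2+2p(r+\rho)+CL/\varepsilon^2 .$$
Solving this quadratic inequality yields
$$r\le\Big(\frac{1+2\varepsilon}{1-2\varepsilon}\Big)^{1/2}\rho+Cp+\frac{C\sqrt L}\varepsilon .$$
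The first factor is at most $1+3\varepsilon$, which proves the first assertion. $\square$

**Remark 3.1.** Any error bound known for a well chosen parameter at noise level $(1+3\varepsilon)\sigma$ is a bound for $\rho$, even if that parameter depends on $x^\dagger$, $\sigma$ and $\xi$. If $K$ is linear and $\psi$ is convex, the amplification costs only a factor $a=1+3\varepsilon$. Indeed, for $x'\in\mathcal M_{a\eta}(y^\dagger+a\sigma\xi)$ the optimality conditions give $\langle h'-h,h'-ah\rangle\le0$, where $h=h(x_\eta^\delta)$ and $h'=h(x')$. Hence $|h'|\le a|h|$. For nonconvex functionals we do not claim a comparison with the unamplified error.

### 3.2 Error estimate in the solution space

Now let $X$ be a Hilbert space, let $K\ne0$ be bounded and linear, and let $y^\dagger=Kx^\dagger$. Choose an orthonormal basis $(u_i)$ of $\mathbb R^n$ with $KK^*u_i=s_i^2u_i$ and $s_1\ge\dots\ge s_n\ge0$. For $s_k>0$, let $v_k=K^*u_k/s_k$, and let $P_k$ be the orthogonal projection onto the span of $v_1,\dots,v_k$.

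Let $m$ be the largest index with $m\le n/2$ and $s_m\ge e^{-n}s_1$. For $1\le k\le m$ put
$$L_k=\log\frac{ns_1}{s_k},\qquad b_k=\|(I-P_k)x^\dagger\|,\qquad w_k=b_k+\frac{\sigma\sqrt{L_k}}{s_k}.$$
Define $Q_k$ by $Q_ku_i=(s_k/s_i)^2u_i$ for $i\le k$ and $Q_ku_i=u_i$ for $i>k$. Then
$$\|x\|^2=s_k^{-2}|Kx|_{Q_k}^2+[x]_k^2,\qquad[x]_k^2:=\big\langle x,(I-s_k^{-2}K^*K)_+x\big\rangle,\tag{14}$$
and the seminorm $[\cdot]_k$ satisfies $[x]_k\le\|(I-P_k)x\|$. Applied to the error, (14) splits it into a part that $\Phi_{Q_k}$ measures and a part that is computable up to $b_k$.

`Rule B` (with a constant $\Lambda>0$)

(i) Set $\hat\sigma^2=(n-m)^{-1}\sum_{i>m}\langle y^\delta,u_i\rangle^2$ and $r_k=\hat\sigma\sqrt{L_k}/s_k$.

(ii) For $k=1,\dots,m$, choose $\eta_k$ that minimizes, up to an error $r_k^2$, the function
$$\Psi_k(\eta)=s_k^{-2}\,\Phi_{Q_k}(\eta,\hat\sigma)+[x_\eta^\delta]_k^2 .$$

(iii) Let $\hat k$ be the least $k\le m$ with $\|x^\delta_{\eta_j}-x^\delta_{\eta_k}\|\le\Lambda r_j$ for all $k<j\le m$. Set $\hat\eta=\eta_{\hat k}$.

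This rule uses no information about $\sigma$. To include nonconvex penalties in its analysis, fix $\kappa\in[4\varepsilon,1]$ and define
$$\Delta_k(\eta)=\sup\Big\{\|v\|:\ \mathcal J_\eta(x_\eta^\delta+v)-\mathcal J_\eta(x_\eta^\delta)<\frac\kappa2\min\big(|Kv|^2,s_k^2\|v\|^2\big)\Big\},$$
with $\sup\emptyset=0$. This quantity is nonincreasing in $k$. For convex $\psi$, the optimality condition gives $\mathcal J_\eta(x_\eta^\delta+v)-\mathcal J_\eta(x_\eta^\delta)\ge\frac12|Kv|^2$, so $\Delta_k=0$.

**Theorem 3.2.** *There are absolute constants $n_0,C_0,C$ with the following property. Let $n\ge n_0$ and $\Lambda\ge C_0\varepsilon^{-2}$. For every $x^\dagger\in X$ and $\sigma>0$, with probability at least $1-n^{-2}$, Rule B satisfies*
$$\|x^\delta_{\hat\eta}-x^\dagger\|\le\min_{1\le k\le m}\Big\{\Big(1+\frac{7\varepsilon}\kappa\Big)\inf_{\eta>0}\big(\|x_\eta^\delta-x^\dagger\|+\Delta_k(\eta)\big)+C\Lambda w_k\Big\}.$$
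*In particular, if $\psi$ is convex and $\Lambda=C_0\varepsilon^{-2}$, then (1) holds.*

We need the following two-sided bound for the criterion.

**Lemma 3.2.** *Let $qI\le Q\le I$ and $t\ge\log(n/q)$. There is $Z(\tau)$, independent of $\eta$, such that with probability at least $1-2e^{-t}$ the following holds for all $\eta>0$ and $\tau\ge0$. Put*
$$H=|h(x_\eta^\delta)|_Q,\qquad S=2\varepsilon^{-2}\big(150t+(\tau-1)^2|\zeta|^2\big).$$
*Then*
$$\Phi_Q(\eta,\tau)-Z(\tau)\ge(1-2\varepsilon)H^2-S .$$
*If (3) holds with $\kappa\in[4\varepsilon,1]$, then also*
$$\Phi_Q(\eta,\tau)-Z(\tau)\le(1+5\varepsilon/\kappa)(H+d)^2+S .$$

*Proof.* By (2), for a suitable $Z(\tau)$,
$$\Phi_Q(\eta,\tau)-Z(\tau)=\frac2\varepsilon\big[V(\eta,0,\xi)-V(\eta,\varepsilon,z_\tau)\big],\qquad z_\tau=W\xi+\tau(I-W^2)^{1/2}\zeta .$$
The vector $z_1$ is standard normal, and $\mathbb E\,\xi z_1^T=I-\varepsilon Q$. Since $I-W^2=\varepsilon Q(2I-\varepsilon Q)$, we can write $z_\tau-z_1=Q^{1/2}w$ with $|w|^2\le2\varepsilon(\tau-1)^2|\zeta|^2$.

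We pass between $z_\tau$ and $z_1$ by Lemma 2.1(a) with $\nu=\varepsilon^2$, and between $z_1$ and $\xi$ by Theorem 2.1. Doing so in both directions gives
$$V(\eta,\varepsilon+2\varepsilon^2,\xi)-\frac{\varepsilon S}2\le V(\eta,\varepsilon,z_\tau)\le V(\eta,\varepsilon-2\varepsilon^2,\xi)+\frac{\varepsilon S}2 .$$
Now apply Lemma 2.1(c) with $\lambda=\varepsilon\pm2\varepsilon^2$, and note that $(1+2\varepsilon)/(1-1.1\varepsilon/\kappa)\le1+5\varepsilon/\kappa$. $\square$

*Proof of Theorem 3.2.* Let $\Pi$ project onto the span of $u_{m+1},\dots,u_n$. Apply Lemma 3.2 for each $k\le m$, with $Q=Q_k$, $q=(s_k/s_1)^2$ and $t=4L_k$. Require in addition that
$$|\zeta|\le2\sqrt n,\qquad\big||\Pi\xi|-\sqrt{n-m}\big|\le8\sqrt{\log n},\qquad\hat\sigma\ge\tfrac12 .$$
By (5) and Anderson's inequality, all this holds with probability at least $1-n^{-2}$ when $n\ge n_0$.

For $k\le m$ we have $|\Pi y^\dagger|\le s_kb_k$ and $\log n\le L_k\le2n$. Consequently,
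$$\sqrt n\,|\hat\sigma-1|\le Cs_kw_k,\qquad r_k\le Cw_k,\qquad w_k\le b_k+2r_k.\tag{15}$$
In particular, at $\tau=\hat\sigma$ the term $S$ of Lemma 3.2 is at most $Cs_k^2w_k^2/\varepsilon^2$.

We first estimate the error of each $\eta_k$. Put
$$D(\eta)=\|x_\eta^\delta-x^\dagger\|,\qquad D_k(\eta)^2=s_k^{-2}|h(x_\eta^\delta)|_{Q_k}^2+[x_\eta^\delta]_k^2 .$$
By (14), $|D(\eta)-D_k(\eta)|\le[x^\dagger]_k\le b_k$. Since $|Kv|_{Q_k}\le\min(|Kv|,s_k\|v\|)$, condition (3) holds with $d=s_k\Delta_k(\eta)$. Lemma 3.2 and step (ii) therefore give, for every $\eta$,
$$(1-2\varepsilon)D_k(\eta_k)^2\le(1+5\varepsilon/\kappa)\big(D_k(\eta)+\Delta_k(\eta)\big)^2+Cw_k^2/\varepsilon^2 .$$
Taking square roots and using (15), we find an absolute constant $C_2$ such that, with $B=C_2/\varepsilon$,
$$D(\eta_k)\le E_k+B(b_k+r_k),\qquad E_k:=(1+4\varepsilon/\kappa)\inf_\eta\big(D(\eta)+\Delta_k(\eta)\big).\tag{16}$$

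It remains to analyze step (iii). Take $C_0=3C_2$, so that $\Lambda\ge3B/\varepsilon$. Fix $k\le m$ and put
$$r=\max(b_k,r_k),\qquad\bar r=\max(r,\varepsilon E_k/B).$$
The sequences $E_j$ and $b_j$ are nonincreasing, and $r_j$ is nondecreasing. Hence (16) gives
$$D(\eta_j)\le E_k+B(r+r_j)\qquad\text{for }j\ge k .$$
Let $l\ge k$ be the largest index with $r_l\le\bar r$. For $j>l$ we have $r_j>\bar r$, and so
$$\|x^\delta_{\eta_j}-x^\delta_{\eta_l}\|\le2E_k+4Br_j\le(2B/\varepsilon+4B)r_j\le\Lambda r_j .$$
Thus $\hat k\le l$.

If $\hat k\ge k$, then
$$D(\hat\eta)\le E_k+2B\bar r\le(1+2\varepsilon)E_k+2Br .$$
If $\hat k<k$, step (iii) gives
$$D(\hat\eta)\le D(\eta_k)+\Lambda r_k\le E_k+(2B+\Lambda)r .$$
In both cases the assertion follows, because $r\le Cw_k$ and $(1+2\varepsilon)(1+4\varepsilon/\kappa)\le1+7\varepsilon/\kappa$. For convex $\psi$, take $\kappa=1$. $\square$

## 4 Size of the remainder

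The first result shows that an inequality valid for all convex penalties must have a remainder of the form in (1). This is so for every injective operator and every nonzero solution, whatever the leading constant.

**Theorem 4.1.** *Let $K$ be linear and injective on a Hilbert space of dimension $p\le n$. Let $x_0\ne0$ and $\sigma>0$, and put*
$$w=\min_{0\le k\le p}\big\{\|(I-P_k)x_0\|+\sigma/s_k\big\},\qquad P_0=0,\quad\sigma/s_0=0 .$$
*There are a convex penalty $\psi$ and a point $x_1$, with $\|(I-P_k)x_1\|\le\|(I-P_k)x_0\|$ for all $k$, such that the following holds. For every estimator $\hat x$, which may be randomized and may use $\sigma$, there is $x^\dagger\in\{x_0,x_1\}$ with*
$$\mathbb P\Big(\inf_\eta\|x_\eta^\delta-x^\dagger\|=0\ \text{ and }\ \|\hat x-x^\dagger\|\ge w/4\Big)\ge0.07 .$$

*Proof.* Let $k$ be the largest index with $\sigma/s_k\le w/2$. Then $b:=\|(I-P_k)x_0\|\ge w/2>0$. Hence $k<p$ and $s_{k+1}<2\sigma/w$. Put
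$$v=-\frac w{2b}(I-P_k)x_0,\qquad x_1=x_0+v .$$
Then $x_1$ has the stated property, $\|v\|=w/2$, and $0<|Kv|<\sigma$.

Define $\psi(x_0+tv)=t$ for $0\le t\le1$, and $\psi=+\infty$ off this segment. With $T=\langle y^\delta-Kx_0,Kv\rangle$, the minimizer is $x_0+t_\eta v$, where $t_\eta$ is the projection of $(T-\eta)/|Kv|^2$ onto $[0,1]$. On the event $A=\{T>|Kv|^2\}$, both $x_0$ and $x_1$ are therefore Tikhonov solutions.

Write $\mathbb P_i$ for the law of the data when $x^\dagger=x_i$. Then $\mathbb P_0(A)\ge\mathbb P(N(0,1)>1)>0.15$, and on $A$ the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ exceeds one. Every point is at distance at least $w/4$ from $x_0$ or from $x_1$. Hence
$$\sum_{i=0}^1\mathbb P_i\big(A,\ \|\hat x-x_i\|\ge w/4\big)\ge\mathbb P_0(A)>0.15 .\qquad\square$$

If the minimum defining $w$ is attained at some $1\le k\le m$, the remainder in (1) is thus optimal up to the factor $C\varepsilon^{-2}\sqrt{L_k}$.

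For a particular penalty the remainder may dominate the least error. The next result describes a standard situation in which this happens for no convex penalty.

**Theorem 4.2.** *Fix $\mu,\nu,A>0$. Consider linear problems on $X=\mathbb R^n$ with $\sigma\to0$ and $\sigma^{-1/(\mu+\nu)}\le n\le\sigma^{-A}$. Suppose that, uniformly in $k\le n$,*
$$s_k\asymp k^{-\mu},\qquad x^\dagger=\sum_{k\le n}\pm d_kv_k,\qquad d_k\asymp k^{-\nu-1/2},$$
*with fair signs that are independent of each other and of the noise. Let $\psi$ be any convex penalty, which may vary with the problem but does not depend on the signs. Apply Rule B, with measurable choices, for $\varepsilon=1/\log n$ and $\Lambda=C_0\varepsilon^{-2}$. Then*
$$\frac{\|x^\delta_{\hat\eta}-x^\dagger\|}{\inf_{\eta>0}\|x_\eta^\delta-x^\dagger\|}\longrightarrow1\quad\text{in probability.}$$

*Proof.* For large $n$ we have $m=\lfloor n/2\rfloor$. The choice $k=\lfloor\sigma^{-1/(\mu+\nu)}/2\rfloor$ shows that the remainder in (1) is
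$$O\big(\sigma^{\nu/(\mu+\nu)}\log^{5/2}(1/\sigma)\big).$$

Next we bound the error from below. Let $k_0=\lceil\sigma^{-1/(\mu+\nu+1/2)}\rceil$, so that $2k_0\le n$ for small $\sigma$. For $k_0<k\le2k_0$ we have $s_kd_k\le M\sigma$, with $M$ fixed. With probability tending to one, at least $k_0/2$ of these indices satisfy $|\langle y^\delta,u_k\rangle|\le(M+1)\sigma$.

Given $y^\delta$ and $\zeta$, the signs are independent. For each of the indices just described, the conditional odds of the two signs lie between $e^{-2M(M+1)}$ and $e^{2M(M+1)}$. For one of the two signs, $x^\delta_{\hat\eta}$ errs by at least $d_k$ in the direction $v_k$. By the law of large numbers there is therefore $c_1>0$ such that, with probability tending to one,
$$\|x^\delta_{\hat\eta}-x^\dagger\|\ge c_1k_0^{-\nu}\asymp\sigma^{\nu/(\mu+\nu+1/2)}.$$
The remainder in (1) is of smaller order than this and can be absorbed into the left side. Since $\varepsilon\to0$ and the ratio is at least one, the assertion follows. $\square$

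## 5 Conclusions

Under Gaussian white noise, the difference of two values of the value function measures the error of a Tikhonov solution, uniformly in the parameter. For linear problems with any convex penalty, this gives a rule that needs no noise level and comes within a factor $1+7\varepsilon$ of the least solution error, up to a remainder of an unavoidable form. For arbitrary operators and penalties it gives an analogous result in the data space, under the conditions of Theorem 3.1, together with an estimate of the noise level.

The analysis is confined to least squares data fitting, so it does not cover the $L^1$ and Poisson functionals mentioned in [12]. The rules require global minimum values, which may be hard to compute for nonconvex functionals. We have not optimized the constants or tested the rules numerically.
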